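\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\OPT{\mathrm{OPT}}
\def\Id{\mathrm{Id}}
\def\NP{\mathsf{NP}}
\def\RP{\mathsf{RP}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\E}{E}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{Sharp limits of dimension reduction for\\ subspace approximation with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\ell_p$ subspace approximation with outliers, we may discard $\alpha n$ of $n$ given points in $\R^d$, and we seek a $k$-dimensional subspace minimizing the sum of $p$-th powers of distances to the rest. Deshpande and Pratap assume that the optimal inliers carry at least a $\delta$ fraction of the total error of the optimal subspace. They state that one can then efficiently find a \emph{weak coreset}, a subset whose span contains a $(1+\eps)$-approximate solution, of size $\poly(k/\eps)\log(1/\delta)\log\log(1/\delta)$.

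We show that this is impossible unless $\NP=\RP$, and we determine the correct bounds. For every fixed $p\ge1$, the best exponent of $1/\delta$ attainable in polynomial time is exactly $1$ if $\NP\neq\RP$, even when any polynomial factor in $k$ is allowed. For $p=2$ and small constants $\eps,\delta$, we also find the leading constants, up to factors that tend to $1$ as $\eps,\delta\to0$. In polynomial time and with constant probability, one can find a weak coreset of $k/(\eps\delta)$ points, and a subspace of dimension $k/(4\eps\delta)$ that contains a $(1+\eps)$-approximate solution. Lowering either constant, $1$ or $1/4$, implies $\NP=\RP$.
\end{abstract}

\section{Introduction}

Many algorithms for fitting a subspace to data have two stages. The first finds a space of small dimension that contains a nearly optimal solution, and the second searches inside it. Without outliers, the first stage is well understood. For squared error, it is carried out by squared-length and adaptive sampling \cite{FKV,DRVW,DVe}. For $\ell_p$ error with fixed $p$, Deshpande and Varadarajan \cite{DV}, building on \cite{SV}, efficiently find $\poly(k/\eps)$ points whose span contains a $(1+\eps)$-approximation.

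We study the first stage in the presence of outliers. The input consists of $x_1,\dots,x_n\in\R^d$, an integer $k$ and an outlier fraction $\alpha$. For a linear subspace $V$, let $N_\alpha(V)$ index the $(1-\alpha)n$ points closest to $V$, and put
\[
\cost(V)=\sum_{i\in N_\alpha(V)}d(x_i,V)^p,\qquad \OPT=\min_{\dim V\le k}\cost(V).
\]
A subspace $U$ is \emph{$\eps$-good} if it contains some $V$ with $\dim V\le k$ and $\cost(V)\le(1+\eps)\OPT$. A \emph{weak coreset} is a set of input points with an $\eps$-good span.

Hardt and Moitra \cite{HM} proved that the problem is hard under the Small Set Expansion hypothesis, even when $\OPT=0$. Bhaskara and Kumar \cite{BK} extended this to outputs of larger dimension, and gave algorithms that discard extra outliers. Fomin et al.\ \cite{FGPS} ruled out constant factor approximation in time $f(d)n^{o(d)}$ under the Exponential Time Hypothesis.

Deshpande and Pratap \cite{DP} proposed to avoid the hard instances by assuming that an optimal subspace $V^*$ satisfies
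\begin{equation}\label{eq:delta}
\OPT\ \ge\ \delta\sum_{i=1}^n d(x_i,V^*)^p .
\end{equation}
Their Theorem 12 states that, under \eqref{eq:delta}, a weak coreset of size $\poly(pk/\eps)\log(1/\delta)\log\log(1/\delta)$ can be found efficiently. Their later work \cite{DP2} uses the same assumption to study algorithms with few passes.

How small can the output be under \eqref{eq:delta}? Weak coresets of size $\poly(k/\eps)$ always exist, since \cite{DV} applies to the optimal inliers. A lower bound that grows with $1/\delta$ must therefore be computational. For $p=2$, about $k/\eps$ points are needed even without outliers \cite{DVe,GS}. The hard instances of \cite{HM,BK} have $\OPT=0$ and violate \eqref{eq:delta}. We know of no published lower bound in terms of $\delta$.

\section{Our contributions}

Throughout, an \emph{efficient algorithm} is a randomized polynomial-time algorithm that receives a rational instance together with $\eps$ and $\delta$. On instances satisfying \eqref{eq:delta}, it must succeed with probability at least $\pi$, where $\pi>0$ is an arbitrarily small constant.

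\begin{itemize}
\item Our main result is a pair of sharp thresholds for $p=2$ (Theorems \ref{thm:upper2} and \ref{thm:main}). For every $\eta\in(0,1)$ and all sufficiently small rational constants $\eps,\delta$, efficient algorithms obey the following bounds.
\begin{center}
\begin{tabular}{l|c|c}
 & achievable & impossible unless $\NP=\RP$\\ \hline
size of a weak coreset & $(1+\eta)\,k/(\eps\delta)$ & $(1-\eta)\,k/(\eps\delta)$\\
dimension of an $\eps$-good subspace & $(1+\eta)\,k/(4\eps\delta)$ & $(1-\eta)\,k/(4\eps\delta)$
\end{tabular}
\end{center}
The lower bounds allow the exponent of the running time to depend on $\eps$ and $\delta$. Thus, asymptotically, insisting on input points costs a factor of exactly $4$. The two optimal algorithms never look at $\alpha$, so trying to identify the outliers does not even improve the leading constant.

\item For any fixed $p\ge1$, $\eps>0$ and $\eta\in(0,1)$, no efficient algorithm finds an $\eps$-good subspace of dimension $\poly(k)\,\delta^{-1+\eta}$ unless $\NP=\RP$ (Theorem \ref{thm:lp}). In particular, Theorem 12 of \cite{DP} is false unless $\NP=\RP$. Sampling attains $\poly(k/\eps)\,\delta^{-1}\log(2/\delta)$ (Theorem \ref{thm:upperp}).

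\item Without any complexity assumption, adaptive sampling needs $\Omega(1/\delta)$ points to beat a factor of $2$, already for $k=1$ and $p=2$ (Proposition \ref{prop:line}). This example also covers the bi-criteria guarantee, in which the entire span serves as the solution. Our hardness theorems concern $\eps$-good subspaces only.
\end{itemize}

The upper bounds need \eqref{eq:delta} for just one optimal subspace. The hard instances satisfy it for all of them. If $\OPT=0$, then \eqref{eq:delta} puts every point in $V^*$, so we assume $\OPT>0$. We write $P_U$ for the orthogonal projection onto $U$, and $x_+$ for $\max(x,0)$.

\section{Warm-up: adaptive sampling for lines}

Let $k=1$ and $p=2$. By \emph{adaptive sampling} we mean any process in which each point is drawn with probability proportional to its squared distance from the span of some of the earlier draws.

\begin{prop}\label{prop:line}
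For every even $t\ge2$ there is an instance satisfying \eqref{eq:delta} with $\delta=1/(4t+1)$ on which the following holds. If $S$ consists of $s\le t/2$ adaptively sampled points, then $\cost(\spn S)\ge2\,\OPT$ with probability at least $1-2s/t$.
\end{prop}

\begin{proof}
Take $t/2$ copies of each of $e_1\pm e_2/2$, together with the $t^2$ unit vectors $e_3,\dots,e_{t^2+2}$. Ask for $t$ inliers.

Consider an inlier set with $r$ unit vectors and $m=t-r$ other points. The numbers of chosen points of the two signs differ by at most $r$. If $m\ge1$, the second moment matrix has trace $5m/4+r$ and top eigenvalue at most $m+r/2$, so every line has error at least $t/4+r/4$. If $m=0$, the error is at least $t-1$. Hence the line through $e_1$ is the unique optimum. It has $\OPT=t/4$ and total error $t/4+t^2$.

As long as only unit vectors have been drawn, the next draw is one of $e_1\pm e_2/2$ with probability at most $(5t/4)/(t^2-s)\le2/t$. If this never happens, all but $s$ points are at distance at least $1$ from $\spn S$. Its cost is then at least $t-s\ge t/2$.
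\end{proof}

This contradicts Theorem 4 of \cite{DP}, according to which the additive error falls geometrically with the number of sampling rounds. The induction hypothesis in that proof bounds a sum over the inliers, but it is applied to a sum over all $n$ points.

\section{$\ell_p$ error: the exponent of $1/\delta$}

\subsection{Two tools}

Let $\varphi$ be a 3CNF formula on $m\ge3$ variables. A \emph{candidate} is a partial assignment, and it is \emph{valid} if it extends to a satisfying assignment. Both of our reductions turn a list of candidates into a point set, in such a way that a small $\eps$-good subspace shortens the list. That suffices, by the pruning argument familiar from P-selective sets \cite{Selman}.

\begin{lemma}\label{lem:prune}
Let $J=J(m)\le\poly(m)$ be efficiently computable. Suppose a randomized polynomial-time procedure receives $\varphi$ and $J$ candidates, at least one of them valid. Suppose that, with probability at least $\pi$, it selects at most $\pi J/(4m)$ candidates, including a valid one. Then $\NP=\RP$.
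\end{lemma}

\begin{proof}
Maintain at most $J/2$ assignments to the first $i$ variables, starting from the empty assignment. Extend each in both ways, and pad the list to length $J$ by repetition. Run the procedure $\lceil m/\pi\rceil$ times, ignoring runs that take too long or select too many candidates. Keep everything selected, which is at most $J/2$ candidates. If $\varphi$ is satisfiable, a satisfying assignment survives all $m$ rounds with probability at least $1-me^{-m}$. Accept only if one is found.
\end{proof}

From now on, some candidate is assumed to be valid. As in \cite{FGPS}, we constrain the solution with points that are repeated too often to be discarded. We call them \emph{anchors}. They turn subspace approximation into regression.

\begin{lemma}\label{lem:graph}
Let $V\subseteq\R^k\oplus\R^{d'}$ have dimension at most $k$. Suppose $d((f,0),V)\le\theta\norm f$ for all $f\in\R^k$, where $\theta<1$. Then $V=\{(f,Hf):f\in\R^k\}$ for a linear map $H$, and
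\[
\sqrt{1-\theta^2}\,\norm{y-Hf}\ \le\ d((f,y),V)\ \le\ \norm{y-Hf}\qquad\text{for all }f,y.
\]
\end{lemma}

\begin{proof}
The projection $P_V$ is injective on $\R^k$, so $\dim V=k$. All principal angles between $V$ and $\R^k$ have sine at most $\theta$. Hence $V$ is the graph of a map with $\norm H^2\le\theta^2/(1-\theta^2)$. The upper bound is immediate. For the lower bound, take the inner product of $(f,y)$ with $(-H^{\top}u,u)\in V^\perp$, where $u$ is a unit vector along $y-Hf$.
\end{proof}

We call $\norm{y-Hf}$ the \emph{vertical distance} from $(f,y)$ to $V$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lp}
Fix $p\ge1$, $\eps>0$, $b\ge0$ and $\eta\in(0,1)$. Unless $\NP=\RP$, no efficient algorithm finds an $\eps$-good subspace of dimension $O(k^b\delta^{-1+\eta})$ for all $k$ and $\delta$.
\end{theorem}

\begin{proof}
Given $\varphi$ and $J$ candidates, put $k=m$ and work in $\R^k\oplus\R^J$. Represent truth values by $\pm1$.

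\emph{Construction.} Each set of variables $u_1<\dots<u_r$ with $1\le r\le3$ gives a vector $f=\sum_i2^{i-1}e_{u_i}$ and a \emph{bundle} of points
\[
(Mf,\ \inner f\sigma e_c).
\]
Here $c\in[J]$, and $\sigma$ ranges over the assignments to these variables that agree with candidate $c$ and satisfy every clause supported on them. There are $t\le k^3$ bundles, containing $n_0\le8k^3J$ points in total. Allow $n_0-t$ outliers. For each variable $u$, add $2n_0$ copies of the anchor $(\lambda Me_u,0)$. Choose a rational $\lambda$ so that $\tau=n_0k\lambda^p$ lies in $[\tau_0/2,\tau_0]$, where $\tau_0=40^{-p}/(2+2\eps)$. Let $M=\lceil k/\lambda\rceil$.

If a satisfying assignment $\sigma$ extends $c$, the subspace $\{(Mf,\inner f\sigma e_c):f\in\R^k\}$ contains a point of every bundle. It is within $\lambda$ of each anchor, so $\OPT\le2\tau$.

\emph{Nearly optimal solutions.} Let $\dim V\le k$ and $\cost(V)\le(1+\eps)\OPT$. Every inlier is within $1/40$ of $V$, and at least $n_0$ copies of each anchor are inliers. Lemma \ref{lem:graph} therefore applies with $\theta=1/40$. We get $V=\{(Mf,Bf)\}$, and every inlier has vertical distance at most $1/20$.

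The second components of the points in a bundle are distinct integer vectors, so a bundle has at most one inlier. By counting, it has exactly one. The bundles of single variables give $\sigma_u$ and $c_u$ with $\norm{Be_u-\sigma_ue_{c_u}}\le1/20$. If $(Mf,\inner f{\sigma'}e_c)$ is the inlier of any bundle, then
\[
\sum_i2^{i-1}\sigma_{u_i}e_{c_{u_i}}=\inner f{\sigma'}e_c ,
\]
because these are integer vectors at distance at most $8/20$. A nonempty signed sum of distinct powers of two is nonzero. So all the $c_{u_i}$ equal $c$, and then $\sigma'$ agrees with $\sigma$. It follows that all the $c_u$ are one candidate $c$, and that $\sigma$ extends $c$ and satisfies $\varphi$.

Each anchor is at distance at least $\lambda/3$ from $V$, and each bundle point is at distance at most $15$. Applying this to an optimal $V$ shows that $\OPT\ge3^{-p}\tau$ and that the total error is at most $15^pn_0+2\tau$. Thus \eqref{eq:delta} holds with $\delta=\Theta(1/(k^3J))$.

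\emph{Selection.} Let $U$ be $\eps$-good, and let $W$ be its coordinate projection to $\R^J$. Since $Be_1\in W$, some valid $c$ has $\norm{P_We_c}^2\ge1/2$. Select all candidates with this property. Their number is at most $2\dim U=O(k^{b+3}J^{1-\eta})$. This is below $\pi J/(4m)$ when $J$ is a large enough polynomial in $m$, and Lemma \ref{lem:prune} applies.
\end{proof}

\subsection{Upper bound}

Sampling matches this exponent. The proof is a determinant version of the angle-drop argument of \cite{SV,DV}, with bad points defined among the inliers as in \cite{DP}.

\begin{theorem}\label{thm:upperp}
For fixed $p\ge1$ and $0<\eps\le1$, under \eqref{eq:delta}, an efficient algorithm finds a weak coreset of size
\[
\poly(k)+O\left(\frac{k}{\eps^{p+1}\delta}\log\frac{2k}{\eps\delta}\right).
\]
\end{theorem}

\begin{proof}
By \cite{DV}, with constant probability we can find a set $S_0$ of $\poly(k)$ points whose span has total error at most twice that of any $k$-dimensional subspace. Put $D_i=d(x_i,\spn S_0)$, so that $\sum_iD_i^p\le2\,\OPT/\delta$. We add i.i.d.\ points drawn with probabilities proportional to $D_i^p$.

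Let $I=N_\alpha(V^*)$, $d_i=d(x_i,V^*)$, $w=\OPT^{1/p}$ and $\lambda=\eps w/k$. Take an Auerbach basis of the subspace $\{(\inner{x_i}v)_{i\in I}:v\in V^*\}$ of $\ell_p(I)$. It lets us write $P_{V^*}x_i=Ba_i$ for $i\in I$, where $a_i\in\R^{k'}$, $k'\le k$, and
\[
\Big(\sum_{i\in I}\norm{a_i}^p\Big)^{1/p}\le k,\qquad
\norm b\le\sqrt k\Big(\sum_{i\in I}\abs{\inner{a_i}b}^p\Big)^{1/p}\quad\text{for all }b.
\]
For the current span $U$, define
\[
R=(\Id-P_U)B,\qquad g_i=(\Id-P_U)x_i,\qquad h_i=\norm{x_i-P_UBa_i}.
\]
We have $\norm{g_i}\le D_i$ and $\norm{g_i-Ra_i}\le d_i$. By Pythagoras,
\begin{equation}\label{eq:pyth}
h_i^2-d_i^2=\norm{g_i}^2-\norm{g_i-Ra_i}^2 .
\end{equation}
In particular, $h_i\le d_i+D_i$. Call $i\in I$ \emph{bad} if $h_i>(1+\eps)d_i+2\lambda\norm{a_i}$. If $\sum_{i\text{ bad}}D_i^p\le\eps^p\OPT$, Minkowski's inequality shows that the range of $P_UB$ has cost at most $(1+4\eps)^p\OPT$. Until that first happens, each draw is bad with probability at least $\eps^p\delta/2$.

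Consider the potential $\det(\Id+R^\top R/\lambda^2)$, which is at least $1$ and never increases. Since $\norm{Ra_i}\le d_i+D_i$, the basis property applied to $b=R^\top u$, for unit $u$, gives $\norm R\le3\sqrt k\,w/\delta$. So the potential is at most $(1+9k^3/(\eps\delta)^2)^k$. By the matrix determinant lemma, adding a bad point $x_i$ multiplies it by
\[
1-\frac{g_i^\top R(R^\top R+\lambda^2\Id)^{-1}R^\top g_i}{\norm{g_i}^2}
=\min_b\frac{\norm{g_i-Rb}^2+\lambda^2\norm b^2}{\norm{g_i}^2}\le\frac1{1+\eps}.
\]
For the inequality, take $b=a_i$ and use \eqref{eq:pyth} with $h_i^2-d_i^2>2\eps d_i^2+4\lambda^2\norm{a_i}^2$. Hence there are only $O((k/\eps)\log(2k/\eps\delta))$ bad draws. Markov's inequality for the total number of draws, and a rescaling of $\eps$, finish the proof.
\end{proof}

\section{Least squared error: the exact thresholds}

In this section $p=2$.

\subsection{Upper bounds}

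Let $X$ be the matrix with rows $x_i$, and let $X=\sum_j\sigma_ju_jv_j^\top$ be its singular value decomposition. As usual, we treat the decomposition as exactly computable. Put $\tau=\sum_{j>k}\sigma_j^2$. By \eqref{eq:delta}, we have $\delta\tau\le\OPT$.

\begin{theorem}\label{thm:upper2}
Assume \eqref{eq:delta}. In polynomial time one can find a random subspace $U$ of either of the following kinds:
\begin{enumerate}
\item[(a)] the span of at most $k(1+1/\sqrt{\eps\delta})^2+1$ input points;
\item[(b)] a subspace of dimension at most $k+\lceil k/(4\eps\delta)\rceil$.
\end{enumerate}
In both cases, the best $V\subseteq U$ with $\dim V\le k$ has expected cost at most $(1+\eps)\OPT$.
\end{theorem}

\begin{proof}
Let $X_I$ be $X$ with the optimal outliers replaced by zero rows. Let $\Pi$ project onto its top $k$ left singular vectors, omitting any with singular value zero. Then $\Pi X=\Pi X_I$. The row space of $\Pi XP_U$ lies in $U$, has dimension at most $k$, and has cost at most
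\[
\norm{X_I-\Pi X_IP_U}_F^2=\OPT+\norm{\Pi X(\Id-P_U)}_F^2 .
\]
It suffices to bound the expectation of the last term by $\eps\delta\tau$.

(a) Put $\kappa=\sqrt{\eps\delta}$. For any $r\ge k$, Guruswami and Sinop \cite[Theorem 1.1]{GS} find, in deterministic polynomial time, $r$ points whose span has total error at most $\frac{r+1}{r+1-k}\tau$. Take $r=k-1+\lceil k/\kappa\rceil$. The matrix $Z$ of residuals then has $\norm Z_F^2\le(1+\kappa)\tau$. Draw $s=\lceil(1+\kappa)k/\kappa^2\rceil$ further points with probabilities $q_i\propto\norm{Z_i}^2$.

We use the estimator of \cite{FKV,DRVW}. For a unit vector $u\in\R^n$, the sample average of $u_iZ_i/q_i$ lies in $U$. It has mean $u^\top Z$ and variance at most $\norm Z_F^2/s$. Also $u^\top(X-Z)\in U$. Summing over an orthonormal basis of the range of $\Pi$ gives the bound $k\norm Z_F^2/s\le\eps\delta\tau$.

(b) Put $\lambda=\eps\delta\tau/k$. Let $U$ be spanned by $v_1,\dots,v_k$ and a random set of further $v_j$, where $v_j$ is included with probability
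\[
q_j=(1-\lambda/\sigma_j^2)_+\ \le\ \sigma_j^2/(4\lambda).
\]
These probabilities sum to at most $k/(4\eps\delta)$. To bound the size of the set, lay intervals of lengths $q_j$ end to end, and include those hit by a uniformly shifted copy of $\mathbb Z$. The expected loss is
\[
\sum_{j>k}(1-q_j)\sigma_j^2\norm{\Pi u_j}^2\le\lambda k=\eps\delta\tau. \qedhere
\]
\end{proof}

Run these algorithms with $\eps/(1+\eta/2)$ in place of $\eps$. By Markov's inequality, $U$ is $\eps$-good with probability at least $\eta/(2+\eta)$. For small $\eps\delta$, this gives the achievable bounds in Section 2.

\subsection{Encoding the candidates}

The proof of (b) shows what a tight instance must look like. Almost all of the total error should lie in a space $Y$ with a flat spectrum. The optimal solution should gain from about $k$ directions of $Y$ whose mass comes almost entirely from inliers. Finally, no efficient algorithm should capture more of these directions than a random subspace does.

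We give each candidate its own set of directions, using an error-correcting code. Encoding witnesses in this way goes back to Kumar and Sivakumar \cite{KS}. A proof verifier then prevents invalid candidates from gaining. The main difficulty is that the verifier must control the optimum while contributing a negligible part of the total error.

Fix a small $\gamma\le1/100$ such that $q=1/\gamma$ is an integer, and put $Q=2q+1$. Fix a prime $T$ and a rational $\beta\in(0,\gamma/Q]$. These are constants, to be chosen later. Let $g$ be uniform in $\{-q,\dots,q\}^T$, with coordinates indexed by $\F_T$. Each coordinate has variance $s^2=q(q+1)/3$, so $\norm g^2\le Tq^2\le3Ts^2$.

Let the number of candidates be $J=T^h\ge m$, and identify the candidates with $\F_T^h$. Let $K$ be a multiple of $J$. Assign to each $v\in[K]$ a vector $u(v)\in\F_T^h$, using every vector equally often. The \emph{label} of candidate $c$ at $v$ is $j_v(c)=\inner{u(v)}c\in\F_T$.

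Put $k_1=KT$ and $Y=\R^K\otimes\R^T\otimes\R^T$, so that $\dim Y=Tk_1$. Let $P_{v,j}$ project onto the block $e_v\otimes e_j\otimes\R^T$. For a subspace $W$ of any Euclidean space containing $Y$, define
\[
\omega_W(c)=\frac1{k_1}\sum_v\tr\big(P_WP_{v,j_v(c)}\big),\qquad
\bar\omega_W=\frac{\tr(P_WP_Y)}{Tk_1}.
\]
These are the fractions that $W$ captures of the directions of $c$, and of all of $Y$.

\begin{lemma}\label{lem:list}
For every $W$, at most $T/\gamma^2$ candidates satisfy $\omega_W(c)\ge\bar\omega_W+\gamma$.
\end{lemma}

\begin{proof}
Distinct candidates have equal labels at exactly a $1/T$ fraction of the $v$. Hence the functions $\chi_c(v,j)=T\cdot\mathbf 1[j=j_v(c)]-1$ are orthogonal under the uniform measure, with squared norm $T-1$. The function $\tr(P_WP_{v,j})/T$ takes values in $[0,1]$, and its inner product with $\chi_c$ is $\omega_W(c)-\bar\omega_W$. Apply Bessel's inequality.
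\end{proof}

We use PCPs of proximity, also called assignment testers \cite{BGHSV,DR,Dinur}. The following is the form in \cite{Dinur}, with each constant-size constraint rewritten as clauses.

\begin{theorem}[\cite{Dinur}]\label{thm:pcpp}
There are an integer $C_0\ge1$ and a polynomial-time map from satisfiable Boolean circuits $\Phi$ to 3CNF formulas $\Psi$, on the inputs of $\Phi$ and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment of $\Psi$. If an assignment violates a fraction $F$ of the clauses, its input part is within relative Hamming distance $C_0F$ of an accepted input.
\end{theorem}

The \emph{table} of $c$ has an entry for each pair $(u,g)$ with $u\in\F_T^h$. The entry consists of $2q$ bits, of which exactly the first $q+g_{\inner uc}$ are ones. Let $\Phi$ take a table and an assignment to $\varphi$. It accepts if the assignment satisfies $\varphi$ and, for some $c$, it extends candidate $c$ and the table is that of $c$. This circuit has polynomial size, and the table makes up at least half of its input. Let $\Psi$ be given by Theorem \ref{thm:pcpp}, with exactly three literals per clause (repetitions allowed).

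We now test a real vector $\xi$, consisting of blocks $\xi_v\in\R^T$ for $v\in[K]$ and of real values for the variables of $\Psi$.
\begin{itemize}
\item Each clause gives a \emph{clause test} with four conditions. Each of its three variables lies in $\{0,1\}$, and the sum of its literals lies in $\{1,2,3\}$. A negated variable $x$ counts as $1-x$.
\item Each pair $(v,g)$ gives a \emph{link test} with $Q$ conditions. Each of the $2q$ variables of entry $(u(v),g)$ lies in $\{0,1\}$, and $\inner{\xi_v}g$ minus their sum equals $-q$.
\end{itemize}
We keep coordinates only for the $k_0$ variables of $\Psi$ that occur in a test, and put $k=k_1+k_0$. Since $k_0$ does not depend on $K$, we can choose $K$ of polynomial size with $k\le(1+\gamma)k_1$.

Every condition has the form $\inner f\xi\in D$, where $f\in\mathbb Z^k$ and $D$ consists of at most three integers in $[-q,q]$. We say that $\xi$ \emph{passes} a test if $\inner f\xi$ is at distance less than $1/(2Q)$ from $D$ for each of its conditions. Let $F_1(\xi)$ and $F_2(\xi)$ be the fractions of clause tests and link tests that fail. Put $L=4qC_0$.

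\begin{lemma}\label{lem:tests}
For each valid $c$, some $\xi$ with $\xi_v=e_{j_v(c)}$ for all $v$ meets every condition exactly. Conversely, for each $\xi\in\R^k$ there is a valid $c$ with
\[
\Pr_{v,g}\left[\,\abs{\inner{\xi_v}g-g_{j_v(c)}}\ge1/2\,\right]\le L\,(F_1(\xi)+F_2(\xi)).
\]
\end{lemma}

\begin{proof}
The first claim follows from the first property of $\Psi$. For the second, round the variables of $\Psi$ to the nearer of $0$ and $1$, setting unused ones to $0$. Every clause whose test passes is satisfied. So the rounded table is within relative distance $2C_0F_1$ of the table of a valid $c$, and at most a fraction $4qC_0F_1$ of its entries differ. If entry $(u(v),g)$ is correct and the link test of $(v,g)$ passes, then $\abs{\inner{\xi_v}g-g_{j_v(c)}}<Q/(2Q)$.
\end{proof}

\subsection{A regression problem}

Put $C_1=3LQ^4/\gamma$, and choose an integer $A$ with $C_1T\le A^2\le4C_1T$. An \emph{item} $i$ has a weight $w_i>0$, a vector $f_i\in\R^k$, targets $a_i\in\mathbb Z$ and $y_i\in Y$, and a radius $r_i>\norm{y_i}$. A \emph{fit} is a pair $(\xi,B)$, where $\xi\in\R^k$ and $B$ maps $\R^k$ linearly into a Euclidean space containing $Y$. Define its errors, its \emph{gain} and its \emph{energy} by
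\begin{gather*}
\err_i=A^2(a_i-\inner{f_i}\xi)^2+\norm{y_i-Bf_i}^2,\\
G(\xi,B)=\sum_iw_i(r_i^2-\err_i)_+,\qquad
\mathcal E(\xi,B)=\sum_iw_i\big(A^2\inner{f_i}\xi^2+\norm{Bf_i}^2\big).
\end{gather*}
There are two kinds of items.

\emph{Test items.} For each condition $\inner f\xi\in D$ of each test, and each $a\in D$, there is an item with vector $f$, targets $a$ and $0$, and radius $r=A/(2Q)$. Its weight is chosen so that $wr^2$ equals $3Lk_1$ divided by the number of tests of that kind. Taking one item per condition, the values $wr^2$ sum to
\[
\Lambda=3L(4+Q)k_1.
\]

\emph{Bulk items.} Put $\rho=Q\beta\le\gamma$. Let $\zeta\in\R^T$ have independent coordinates, equal to $1-\rho$ with probability $\rho$ and to $-\rho$ otherwise. They have mean $0$, variance $\rho(1-\rho)$ and fourth moment at most $\rho$. For each $v$, $g$, $\zeta$ and $a\in\{-q,\dots,q\}$, there is an item with first target $a$ and
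\[
f=e_v\otimes g,\qquad
y=\sum_{j:\,g_j=a}\zeta_j\;e_v\otimes e_j\otimes g,\qquad
w=\frac{\Pr(g)\Pr(\zeta)}{\rho s^2}.
\]
Here $f$ is zero on the last $k_0$ coordinates, so $\inner f\xi=\inner{\xi_v}g$. The radius is a rational number, depending only on $\norm y$, with $\norm y^2<r^2\le\norm y^2+\gamma\beta$. The bulk items have total weight at most $K/\beta$, so
\begin{equation}\label{eq:radius}
\sum_{\text{bulk}}w\,(r^2-\norm y^2)\le\gamma k_1.
\end{equation}

For a valid $c$, the \emph{planted fit} takes $\xi$ from Lemma \ref{lem:tests}. Its map is $B(e_v\otimes g)=e_v\otimes e_{j_v(c)}\otimes g$, with $B=0$ on the last $k_0$ coordinates. The \emph{planted items} are the test items with $a=\inner f\xi$, and the bulk items with $a=g_{j_v(c)}$ and $\zeta_{j_v(c)}=1-\rho$. Let $\Theta$ be the sum of $wr^2$ over the planted items. By the symmetry among labels, $\Theta$ does not depend on $c$ or $\xi$, and it can be computed in polynomial time.

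\begin{lemma}\label{lem:planted}
The planted fit satisfies $\sum_{\mathrm{planted}}w_i\err_i\le\Theta-\Lambda-(1-3\gamma)k_1$. Moreover, there is an integer $C\ge1$, depending only on $\gamma$, such that
\[
\Lambda\le Ck_1,\qquad \abs{\Theta-(1-\rho)\beta Tk_1}\le Ck_1,\qquad \sum_iw_ir_i^2\le(T+C)k_1,
\]
and both $\sum_iw_iA^2a_i^2$ and the energy of the planted fit are at most $Ck_1/\beta$.
\end{lemma}

\begin{proof}
Every planted item has $a=\inner f\xi$. A planted bulk item has $\norm y^2-\norm{y-Bf}^2=(1-2\rho)\norm g^2$, and the weighted sum of these quantities is $(1-2\rho)k_1$. Among the test items, $Bf\ne0$ only for the equations in link tests, where $\norm{Bf}^2\le Tq^2$. Their weighted error is at most $3Lk_1(4Q^2/A^2)Tq^2\le\gamma k_1$. This proves the first claim.

For $j'\ne j$, we have $\E\big[\norm g^2\mathbf 1[g_{j'}=g_j]\big]=Ts^2/Q$. Consequently,
\[
\sum_{\text{bulk}}w\norm y^2=(1-\rho)Tk_1,\qquad
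\sum_{\text{planted bulk}}w\norm y^2=\big((1-\rho)^2+(1-\rho)\beta(T-1)\big)k_1.
\]
Together with \eqref{eq:radius} and $\sum_{\text{test}}wr^2\le3\Lambda$, these give the displayed bounds.

Finally, every item has $\abs a\le q$, and the planted fit has $\abs{\inner f\xi}\le q$ and $\norm{Bf}^2\le Tq^2\le A^2q^2$ on every item. The last two bounds follow, because
\[
A^2\sum_iw_i\le4C_1k_1/\beta+12Q^2\Lambda. \qedhere
\]
\end{proof}

The next lemma is the main step. Beyond $\Lambda$, a fit gains only as much as its range captures of one valid candidate.

\begin{lemma}\label{lem:gain}
If the range of $B$ lies in $W$, then for every $\xi$ there is a valid $c$ with
\[
G(\xi,B)\le\Lambda+(\omega_W(c)+3\gamma)k_1.
\]
\end{lemma}

\begin{proof}
Take $c$ from Lemma \ref{lem:tests}. A test item has positive gain only if $\abs{a-\inner f\xi}<1/(2Q)$. This holds for at most one item per condition, and each failed test has a condition with no such item. So the test items gain at most
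\begin{equation}\label{eq:testgain}
\Lambda-3Lk_1(F_1+F_2).
\end{equation}
For the bulk items, replace $r^2$ by $\norm y^2$. By \eqref{eq:radius}, this changes the gain by at most $\gamma k_1$. Fix $v$, and write $j=j_v(c)$.

\emph{Items with $a=g_j$.} Let $P$ project onto $B(e_v\otimes\R^T)$, a subspace of $W$ of dimension at most $T$. Each item gains at most $w\norm{Py}^2$. So these items gain at most $\tr(P\Sigma)$, where $\Sigma$ is the sum of $w\,yy^\top$ over them. The coordinates of $\zeta$ are uncorrelated, so $\Sigma$ is block diagonal. Its block at $(v,j')$ is
\[
\frac{1-\rho}{s^2}\E\big[\mathbf 1[g_{j'}=g_j]\,gg^\top\big]=
\begin{cases}
(1-\rho)\,\Id,& j'=j,\\[2pt]
\frac{1-\rho}Q\big(\Id+e_je_{j'}^\top+e_{j'}e_j^\top\big),& j'\ne j.
\end{cases}
\]
Since $2/Q\le\gamma$, we get $\Sigma\preceq P_{v,j}+\gamma\,\Id$. The gain is therefore at most $\tr(P_WP_{v,j})+\gamma T$.

\emph{Items with $a\ne g_j$.} Fix $g$ as well. Let $o$ be a unit vector along $B(e_v\otimes g)$, arbitrary if that vector is zero. Write $Z_a=\inner yo$ for the item indexed by $a$ and $\zeta$. Then $\norm y^2-\norm{y-Bf}^2\le Z_a^2$. We have $Z_a=\sum_{j':g_{j'}=a}\zeta_{j'}b_{j'}$, where the numbers $b_{j'}=\inner{e_v\otimes e_{j'}\otimes g}o$ satisfy $\sum_{j'}b_{j'}^2\le\norm g^2$. Hence
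\[
\sum_a\E_\zeta Z_a^2\le\rho\norm g^2,\qquad
\sum_a\E_\zeta Z_a^4\le(\rho+3\rho^2)\norm g^4\le4\rho\norm g^4.
\]
If $\abs{\inner{\xi_v}g-g_j}\ge1/2$, the first bound shows that these items gain at most $\Pr(g)\norm g^2/s^2\le3T\Pr(g)$. By Lemma \ref{lem:tests}, the sum over all such pairs $(v,g)$ is at most $3Lk_1(F_1+F_2)$. This is cancelled by the loss in \eqref{eq:testgain}.

Otherwise, $\abs{a-\inner{\xi_v}g}\ge1/2$ for every $a\ne g_j$. Each item then gains at most $w(Z_a^2-A^2/4)_+\le wZ_a^4/A^2$. For our fixed $v$, these gains sum to at most
\[
\frac{4\E\norm g^4}{A^2s^2}\le\frac{4q^2T^2}{A^2}\le\gamma T.
\]
Summing over $v$ proves the lemma.
\end{proof}

\subsection{From regression to subspaces}

We scale the items so that all radii become equal, and we realize the weights by repetition. Each point also receives a private coordinate, as in the lower bound of \cite{DVe}. Its length is governed by an integer constant $\nu\ge0$, which will be nonzero only in the bound for weak coresets.

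Choose a positive integer $N\ge2\nu/\gamma$, of polynomial size, such that every $n_i=N^2w_ir_i^2$ is an integer. Put $n_0=\sum_in_i$. Item $i$ gives $n_i$ \emph{main points}
\[
\frac1N\left(\frac{Mf_i}{r_i},\ \frac{Aa_i}{r_i},\ \frac{y_i}{r_i},\ \nu e_\iota\right)\ \in\ \R^k\oplus\R\oplus Y\oplus\R^{n_0},
\]
where the index $\iota\in[n_0]$ is different for each main point. For each main point, add $2n_0$ copies of the anchor $(\lambda Mf_i/(Nr_i),0,0,0)$. The rational $\lambda$ is chosen so that
\[
\mu:=n_0\lambda^2\in\left[\frac{\gamma\beta}{4C},\ \frac{\gamma\beta}{2C}\right].
\]
The number of outliers is $n_0-N^2\Theta$. Define
\[
\Gamma=(1+\nu^2)\Theta-\Lambda,\qquad \psi(f,a,y,y')=(y,(1-\gamma)y')\in Y\oplus\R^{n_0}.
\]

For the planted fit, consider the subspace $\{(Mf,A\inner f\xi,Bf,0):f\in\R^k\}$. Keep the anchors and the $N^2\Theta$ main points of planted items. The squared vertical distances sum to
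\[
\sum_{\text{planted}}w_i\err_i+\nu^2\Theta+2\mu\,\mathcal E(\xi,B).
\]
By Lemma \ref{lem:planted},
\begin{equation}\label{eq:opt}
\OPT\le\Gamma-(1-4\gamma)k_1.
\end{equation}

\begin{lemma}\label{lem:cost}
For a large enough $M$ of polynomial size, every $V$ with $\dim V\le k$ and $\cost(V)\le2\Gamma$ has the form $\{(Mf,A\inner f\xi,Bf,B'f):f\in\R^k\}$. Moreover, for every subspace $W\supseteq\psi(V)$ there is a valid $c$ with
\[
\cost(V)\ge\Gamma-(\omega_W(c)+5\gamma)k_1+\mu\,\mathcal E(\xi,(B,B')).
\]
\end{lemma}

\begin{proof}
At least $n_0$ copies of each anchor are inliers, so
\[
\mu M^2\sum_iw_i\,d((f_i,0,0,0),V)^2\le2\Gamma.
\]
The least eigenvalue of $\sum_iw_if_if_i^\top$ is at least an inverse polynomial. Indeed, the bulk items contribute $\Id/\beta$ on the first $k_1$ coordinates, and every other coordinate vector is the vector of a test item. By taking $M$ large, we can thus apply Lemma \ref{lem:graph} with any inverse polynomial $\theta$. We choose $\theta$ so that passing to vertical distances raises the cost of the inliers by at most $\gamma k_1$.

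In vertical distances, the anchors cost at least $\mu\,\mathcal E(\xi,(B,B'))$. At least $N^2\Theta$ main points are inliers, and we fix exactly that many. Let $Z$ have one row $B'f_i/(Nr_i)$ for each of them. Its rank is at most $k$, and the private vectors $e_\iota$ are orthonormal. So the last block of coordinates contributes at least
\[
\nu^2\Theta-\frac{2\nu\sqrt k}N\norm Z_F+\norm Z_F^2
\ \ge\ \nu^2\Theta-\frac{k\nu^2}{\gamma N^2}+(1-\gamma)\norm Z_F^2
\ \ge\ \nu^2\Theta-\gamma k_1+\norm{(1-\gamma)Z}_F^2.
\]
Let $\tilde B=(B,(1-\gamma)B')$, whose range lies in $W$, and let $\err_i$ refer to the fit $(\xi,\tilde B)$. Combine $\norm{(1-\gamma)Z}_F^2$ with the contributions of the second and third blocks. A point of item $i$ then contributes
\[
\frac{\err_i}{N^2r_i^2}\ \ge\ \frac1{N^2}-\frac{(r_i^2-\err_i)_+}{N^2r_i^2}.
\]
At most $n_i$ of the points come from item $i$, so these terms sum to at least $\Theta-G(\xi,\tilde B)$. Now apply Lemma \ref{lem:gain}.
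\end{proof}

From here on, the constants hidden in $O(\gamma)$ are absolute.

\begin{lemma}\label{lem:instance}
Suppose $\beta T\ge C/\gamma^2$ and $\eps\le1$. Then every optimal subspace satisfies \eqref{eq:delta} with $(1-O(\gamma))\beta$ in place of $\delta$. For every $\eps$-good $U$, some valid $c$ satisfies
\[
\omega_{\psi(U)}(c)\ge1-9\gamma-(1+O(\gamma))\,\eps\beta(1+\nu^2)T.
\]
\end{lemma}

\begin{proof}
Put $\Delta=(1+\nu^2)Tk_1$. By Lemma \ref{lem:planted}, $\Gamma=(1\pm O(\gamma))\beta\Delta$.

Apply Lemma \ref{lem:cost} to an optimal subspace, and write $\mathcal E$ for the energy appearing there. Using $\omega_W(c)\le1$ and \eqref{eq:opt}, we obtain
\[
\OPT\ge\Gamma-2k_1\ge(1-O(\gamma))\beta\Delta,\qquad \mu\mathcal E\le9\gamma k_1.
\]
In particular, $\mathcal E\le36Ck_1/\beta\le36\gamma^2\Delta$. The last three blocks of the main points have total squared length
\[
\sum_iw_i\big(A^2a_i^2+\norm{y_i}^2+\nu^2r_i^2\big)\le(1+2\gamma^2)\Delta.
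\]
By the triangle inequality, the error over all points, anchors included, is at most
\[
\Big(\sqrt{(1+2\gamma^2)\Delta}+\sqrt{\mathcal E}\Big)^2+2\mu\mathcal E\le(1+O(\gamma))\Delta.
\]
This proves the first claim.

An $\eps$-good $U$ contains some $V$ of dimension at most $k$ with $\cost(V)\le\OPT+\eps\Gamma\le2\Gamma$. Lemma \ref{lem:cost} and \eqref{eq:opt} give a valid $c$ with $\omega_{\psi(U)}(c)\ge1-9\gamma-\eps\Gamma/k_1$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:main}
Let $p=2$. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for all fixed rational $\eps,\delta\in(0,c_\eta)$. Unless $\NP=\RP$, no efficient algorithm finds, on all instances satisfying \eqref{eq:delta},
\begin{enumerate}
\item[(a)] a weak coreset of at most $(1-\eta)\,k/(\eps\delta)$ points, or
\item[(b)] an $\eps$-good subspace of dimension at most $(1-\eta)\,k/(4\eps\delta)$.
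\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\ell=\eta/4$ and $\nu=\lceil2/\eta\rceil$. For (b), take $\ell=1/2$ and $\nu=0$. Let $\gamma$ be small enough in terms of $\eta$. Choose a rational $\beta$ between $\delta$ and $(1+O(\gamma))\delta$, large enough that Lemma \ref{lem:instance} yields \eqref{eq:delta}. Choose a prime
\[
T\in[T_0,(1+\gamma)T_0],\qquad T_0=\frac{\ell}{\eps\delta(1+\nu^2)}.
\]
If $c_\eta$ is small enough, such a prime exists by the prime number theorem. We then also have $\beta\le\gamma/Q$ and $\beta T\ge\ell/(\eps(1+\nu^2))\ge C/\gamma^2$, since $C$ depends only on $\gamma$. Let $J$ be the least power of $T$ that is at least $4mT/(\pi\gamma^2)$.

Given $\varphi$ and $J$ candidates, build the instance above. It is rational, it can be built in polynomial time, and it satisfies \eqref{eq:delta}. Run the supposed algorithm. Let $U$ be the subspace it returns, or the span of the points it returns, and put $W=\psi(U)$. Select the candidates with $\omega_W(c)\ge\bar\omega_W+\gamma$. This takes polynomial time, and by Lemma \ref{lem:list} it selects at most $\pi J/(4m)$ candidates.

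Suppose the algorithm succeeds. By Lemma \ref{lem:instance}, some valid $c$ has
\begin{equation}\label{eq:overlap}
\omega_W(c)\ge1-\ell-O(\gamma).
\end{equation}
By Lemma \ref{lem:prune}, it remains to show that this $c$ is selected.

In case (b),
\[
\bar\omega_W\le\frac{\dim U}{Tk_1}\le\frac{(1-\eta)(1+\gamma)}2.
\]
With \eqref{eq:overlap}, this gives $\omega_W(c)-\bar\omega_W\ge\eta/2-O(\gamma)\ge\gamma$.

In case (a), let $S$ be the weak coreset, and put $\nu'=(1-\gamma)\nu$. The map $\psi$ sends anchors to zero. So $W$ is spanned by at most $\abs S$ vectors $(y_i/r_i,\nu'e_\iota)$ with distinct indices $\iota$. Let $R$ be the matrix whose rows are the corresponding $y_i/r_i$, each of length at most $1$. The compression of $P_W$ to $Y$ is
\[
R^\top(RR^\top+\nu'^2\,\Id)^{-1}R.
\]
Thus $\bar\omega_W$ is the average of $x/(x+\nu'^2)$ over the $Tk_1$ eigenvalues $x$ of $R^\top R$. These eigenvalues sum to at most $\abs S$. By concavity, $\bar\omega_W\le\kappa/(1+\kappa)$, where
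\[
\kappa=\frac{\abs S}{\nu'^2Tk_1}\le\frac{(1-\eta)(1+\gamma)(1+\nu^{-2})}{(1-\gamma)^2\,\ell}\le\frac{1-2\ell}\ell.
\]
Hence $1-\bar\omega_W\ge\ell/(1-\ell)\ge\ell+\ell^2$. With \eqref{eq:overlap}, this gives $\omega_W(c)-\bar\omega_W\ge\ell^2-O(\gamma)\ge\gamma$.
\end{proof}

The lower bounds for $p=2$ also hold for Huber's loss, one of the M-estimators considered in \cite{DP}. Scale the instance until every point is shorter than the Huber threshold. The loss of each point, with respect to any linear subspace, is then half its squared distance.

\end{document}
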